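# Minimax-optimal Query Release in the Hybrid Model of Differential Privacy via Ridge Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally private data collection is often supplemented by a small group of users who share their records or trust a curator. How much this group helps has been understood only for particular tasks. We determine it for every workload of linear queries, given $m$ public records and $n$ users who require $\varepsilon$-local differential privacy. First, we give a variational formula for the minimax worst-case error over $k$ queries. It is tight within a factor $O(\log k)$ for all $m$ and $n$, even against fully interactive protocols. Next, for $m\ge\varepsilon\sqrt n$, we obtain a closed form: the error is governed by the largest factorization norm of a submatrix with $\lceil\varepsilon^2n/m\rceil$ columns. For Euclidean error, the closed form is tight up to universal constants on every domain. It is attained by one ridge step centered at the public mean, using one bit from each private user. This yields scaling laws for halfspace queries and kernel mean embeddings whose exponents exceed those of either sample alone. Finally, up to polylogarithmic factors, the variational formula also holds when the $m$ records require central privacy with a constant budget.

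## 1 INTRODUCTION

Local differential privacy allows a server to collect statistics without seeing individual records (Kasiviswanathan et al., 2011), but it requires very large samples (Duchi et al., 2018). Avent et al. (2017) showed empirically that accuracy improves markedly when a small fraction of the users opts in to a trusted curator. This setting is known as the *hybrid model*. To plan a deployment, one needs to know how the error depends on the two sample sizes and on the statistics being collected.

Existing theory treats individual problems. Combining the two groups improves scalar mean estimation by a constant factor (Avent et al., 2020). For means in the Euclidean ball, the optimal rate is attained by either discarding the private records or treating every record as private (Lowy et al., 2024). Beimel et al. (2020) find no substantial gain for simple hypothesis testing, and they construct tasks that need both groups. Without a trusted group, Edmonds et al. (2020) characterize the error of every workload, for non-interactive protocols. These works leave open the optimal error of a general workload in the hybrid model, and hence which workloads benefit from it.

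We approach this problem through an idea from transfer learning. Shabanzadeh, Wu and Mondelli (2026) fit a barely regularized estimator on source data, without reference to the target. They then correct it on target data by ridge regression centered at that estimator. The ridge step assigns the leading spectral directions to one sample and the remaining directions to the other. If the two spectra decay at sufficiently different rates, the result is minimax optimal and polynomially better than either sample alone. In our setting both samples have the same distribution, but privacy creates a similar mismatch. The local users estimate a few directions very accurately, at a cost that grows quickly with the number of directions. The public sample is coarser, but it covers all directions at once.

Let $N:=\varepsilon^2n$. Our contributions are the following.

- **Minimax error of every workload.** We characterize the worst-case error within a factor $O(\log k)$, for all sample sizes and with no dependence on the size of the domain (Theorem 1). The lower bound allows full interaction. The upper bound uses $O(\log k)$ rounds and one bit per user.

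- **Optimality of ridge fine-tuning.** For $m\ge\sqrt N$, the error is a column-restricted matrix norm divided by $\sqrt{N+m}$ (Theorems 2 and 3). This holds up to universal constants in Euclidean norm, and up to $O(\log k)$ in the maximum norm. In both cases all local users can answer simultaneously.

- **Improved scaling laws.** For $\sqrt N\le m\le N$, halfspace queries in $\mathbb R^d$ have minimax error $\widetilde\Theta(m^{-(d-1)/(2d)}N^{-1/(2d)})$. An analogous law holds for kernels with power-law spectra (Corollary 1). In the interior of this range, both are polynomially smaller than the error of either sample alone.

- **Central privacy.** A curator with a constant privacy budget is as useful as a public sample, up to polylogarithmic factors (Theorem 4). The Euclidean formula also extends to central privacy assisted by public data (Corollary 2).

## 2 RELATED WORK

**Public and trusted data.** In the central model, Bassily et al. (2020) bound the public and private sample complexities of query release through the VC dimension and its dual. Ullah et al. (2024) prove worst-case limits on the value of public data in optimization. Cyffers and Ziani (2026) show that, for a mean estimated from public and private records, a single privacy threshold is within a factor two of the best affine estimator. These results concern a fixed problem or the worst member of a class, whereas ours hold for each workload separately.

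**Workload-optimal mechanisms.** For interactive local protocols, the general characterizations we know lose polynomial factors (Feldman, 2017; Błasiok et al., 2019) or a complexity term of the model class (Chen and Rakhlin, 2025). They do not include a public sample. For small databases in the central model, Nikolov et al. (2013) and Nikolov (2015) add Gaussian noise along the long axes of an enclosing ellipsoid and treat the short axes by projection. They compare the error with lower bounds from submatrices having few columns; see also Nikolov et al. (2026). Our Lemma 1 is a relative of their ellipsoid constructions, with a greedy proof that loses only a constant.

**Proof techniques.** Reweighting queries and taking medians comes from Dwork et al. (2010). Duality between estimators and two-point lower bounds is classical for one functional (Donoho, 1994; Juditsky and Nemirovski, 2009), including under local privacy (Rohde and Steinberger, 2020). Duality for sandwiching approximations appears in Bazzi (2009). Our randomizer is a variant of that of Duchi et al. (2018). To handle full interaction we use the product structure of transcripts, as in Duchi and Rogers (2019) and Joseph et al. (2019).

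## 3 PROBLEM SETUP

For a signed measure $g$ and a function $f$, we write $g(f):=\int f\,dg$. The letter $C$ denotes a universal constant.

Let $p$ be an unknown distribution on a domain $\mathcal X$. The server holds $m\ge0$ public records, with empirical distribution $\hat p$. Each of $n\ge 0$ users holds one private record. All records are independent draws from $p$.

At each step of a *protocol*, the server chooses a user and a request, based on the public records, its own coins and the past messages. The user replies with a randomized message. A user may be contacted repeatedly. We take message alphabets to be finite and the number of steps to be bounded. The protocol is *$\varepsilon$-locally private* if, for every value of the public records and the server's coins, changing one private record changes the probability of each transcript by a factor at most $e^\varepsilon$. Throughout, $0<\varepsilon\le1$ and $N=\varepsilon^2n$.

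We consider two tasks.

- In *query release*, $\mathcal X$ is finite and a workload $W\in\mathbb R^{k\times\mathcal X}$ with rows $W_v$ is given. The error of an output $\hat y$ is $\max_{v\in[k]}|\hat y_v-p(W_v)|$.
- In *mean estimation*, $\mathcal X$ is arbitrary and a bounded measurable map $\phi$ into a separable Hilbert space is given. The error is $\|\hat y-p(\phi)\|$.

The minimax errors of these tasks are denoted by $\mathcal R_\infty(m,n)$ and $\mathcal R_2(m,n)$. Each is the infimum of those $\alpha$ for which some $\varepsilon$-locally private protocol has error at most $\alpha$ with probability at least $9/10$, for every $p$.

We write $\|\cdot\|_*$ for the nuclear norm. The factorization norm $\gamma_2(A)$ is the smallest value of $\max_v\|r_v\|$ over representations $A_v(x)=\langle r_v,\psi(x)\rangle$ with $\|\psi(x)\|\le1$. It satisfies (Lee et al., 2008)

$$\gamma_2(A)=\max_{\pi,w}\big\|\operatorname{diag}(\pi)^{1/2}A\operatorname{diag}(w)^{1/2}\big\|_*,\tag{1}$$

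where $\pi$ and $w$ range over probability vectors.

## 4 VARIATIONAL FORMULA FOR THE MINIMAX ERROR

We split each query into a *head* measured by the local users, a *tail* measured on the public sample, and a one-sided remainder that is not measured.

For $j=(v,\sigma)\in[k]\times\{\pm1\}$, set $W_j:=\sigma W_v$. Given a distribution $\pi$ on $[k]$ with full support, $\mathbb E_\pi$ denotes the average over $v\sim\pi$ and a uniform sign $\sigma$.

**Definition 1.** An *$(m,N)$-certificate of cost $\alpha$* for $\pi$ is a representation

$$W_j(x)=c_j+\langle r_j,\psi(x)\rangle+B_j(x)-S_j(x)$$

with $c_j\in\mathbb R$, finite-dimensional vectors satisfying $\|\psi(x)\|\le1$, and $S_j\ge0$, such that

$$\mathbb E_\pi\|r_j\|^2\le\alpha^2N,\qquad \mathbb E_\pi\|B_j\|_\infty\le\alpha m,\qquad \max_x\mathbb E_\pi B_j(x)^2\le\alpha^2m,\qquad \max_x\mathbb E_\pi S_j(x)\le\alpha .$$

For real $m,N\ge0$, let $\Omega(m,N)$ be the infimum of those $\alpha>0$ for which every $\pi$ with full support has such a certificate.

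The definition shows that $\Omega$ is nonincreasing in both arguments and that

$$\Omega(m/t,N/t)\le t\,\Omega(m,N)\qquad\text{for } t\ge1.\tag{2}$$

**Theorem 1 (Minimax error of every workload).** *Let $T:=\lceil13\log(20k)\rceil$. For every $W$, $m$, $n$ and $\varepsilon\le1$,*

$$\frac{\Omega(m,N)}{160}\le\mathcal R_\infty(m,n)\le C\,\Omega\Big(\frac m{2T},\frac N{2T}\Big)\le 2CT\,\Omega(m,N).$$

*The upper bound is attained in $T$ rounds, with each user sending at most one bit.*

The proof is in Appendix A. The two signs of a query give a confidence interval for it, and a certificate makes these intervals short on average over $\pi$. The server sees which intervals are long, so it can increase the weight of those queries. Conversely, if no certificate exists, a separating hyperplane produces two distributions that the protocol cannot distinguish.

**Remark 4.1.** The factor $\log k$ in the sample sizes cannot be removed from this formula. For $n=0$ and the $k$ coordinate functions on $\{\pm1\}^k$, taking $B_j=W_j$ gives $\Omega\le m^{-1/2}$. The classical minimax error for this problem is of order $\sqrt{\log(k)/m}$ when $m\ge\log k$.

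## 5 SCALING LAWS FOR THE HYBRID MODEL

Section 5.1 introduces two matrix norms and a lower bound in terms of them. Section 5.2 matches this bound with a ridge estimator when $m\ge\sqrt N$. Section 5.3 computes the resulting exponents, and Section 5.4 treats central privacy.

### 5.1 Minimax lower bound

Subtracting a constant from each query does not change the minimax error. We therefore assume in this section that $W(\cdot,x_0)=0$ and $\phi(x_0)=0$ for some $x_0\in\mathcal X$. For an integer $s\ge1$, define

$$F_s:=\frac1{\sqrt s}\sup_{x_1,\dots,x_s\in\mathcal X}\big\|[\phi(x_1),\dots,\phi(x_s)]\big\|_*,\qquad G_s:=\max_{\mathcal Y\subseteq\mathcal X,\ |\mathcal Y|\le s}\gamma_2(W_{\mathcal Y}).$$

The points $x_i$ may repeat, and $W_{\mathcal Y}$ is the submatrix with columns in $\mathcal Y$.

**Theorem 2 (Lower bound).** *For all $m,n\ge0$ and $s\ge1$,*

$$\mathcal R_2(m,n)\ge\frac{F_s}{120\max\{\sqrt N,\sqrt{sm},s\}},\qquad \mathcal R_\infty(m,n)\ge\frac{G_s}{120\max\{\sqrt N,\sqrt{sm},s\}}.$$

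The proof is in Appendix B.

### 5.2 The ridge estimator

The next lemma supplies the matrix and the penalty for the ridge step. We assume $F_s>0$, since otherwise the problem is trivial.

**Lemma 1.** *Let $\tau:=F_s/\sqrt s$. There is an operator $\Sigma\succeq0$ of rank less than $s$ such that*

$$\operatorname{Tr}\Sigma\le s\tau,\qquad \sup_x\,\langle\phi(x),(\Sigma+\tau I)^{-1}\phi(x)\rangle\le2\tau .$$

Let $\Pi$ project onto the range of $\Sigma$, and set

$$\psi(x):=(2\tau)^{-1/2}\,\Pi(\Sigma+\tau I)^{-1/2}\phi(x).$$

Then $\|\psi(x)\|\le1$. From one bit per user, the server forms an unbiased estimate $z$ of $p(\psi)$ with covariance at most $(8/N)I$ (Lemma 2). Hence $\tilde y:=\sqrt{2\tau}(\Sigma+\tau I)^{1/2}z$ is unbiased for $\Pi p(\phi)$.

The first stage of our estimator is the public mean $\hat p(\phi)$, which needs no tuning. The second stage fits the private measurements with a penalty centered at that mean:

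$$\hat y:=\arg\min_y\Big\{\|\Sigma^{1/2}(y-\tilde y)\|^2+\tau\|y-\hat p(\phi)\|^2\Big\}=(\Sigma+\tau I)^{-1}\big(\Sigma\tilde y+\tau\hat p(\phi)\big).\tag{3}$$

**Theorem 3 (Optimality of ridge fine-tuning).** *Let $n\ge1$, $m\ge\sqrt N$ and $s:=\lceil N/m\rceil$.*

*(i) For every bounded $\phi$,*

$$\frac{F_s}{120\sqrt{N+m}}\le\mathcal R_2(m,n)\le\frac{19\,F_s}{\sqrt{N+m}}.$$

*The upper bound is attained by the non-interactive estimator (3).*

*(ii) For every workload $W$,*

$$\frac{G_s}{120\sqrt{N+m}}\le\mathcal R_\infty(m,n)\le C\,G_s\left(\sqrt{\frac{\log 2k}{N+m}}+\frac{\log2k}m\right).$$

*The upper bound is attained by a protocol in which the server first examines the public records, and then all users answer simultaneously with at most one bit.*

Lemma 1 and Theorem 3 are proved in Appendix C. In (ii), the ratio between the two bounds is always $O(\log 2k)$. It is $O(\sqrt{\log 2k})$ once $m^2\ge(N+m)\log 2k$.

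Theorem 3 describes what the public sample contributes. A local factorization mechanism pays for the norm of the whole matrix $W$. With $m$ public records, one pays only for the hardest $\lceil N/m\rceil$ columns. Further interaction can improve this by at most a constant in (i), and by at most a logarithm in (ii).

### 5.3 Scaling laws

For the unit ball of $\mathbb R^d$, we have $F_s\asymp\sqrt{\min\{s,d\}}$. Theorem 3 then gives $\min\{m^{-1/2},\sqrt{d/N}\}$, in agreement with Lowy et al. (2024). There is no gain in this example, because $F_s$ first grows at the largest possible rate and then stops growing. Intermediate growth rates behave differently.

**Corollary 1 (Improved exponents).** *Let $N\to\infty$ and $m=\lceil N^\gamma\rceil$, with $1/2<\gamma<1$. For $1<a<2$, set*

$$\Gamma(a):=\gamma\Big(1-\frac a2\Big)+\frac{a-1}2 .$$

*(i) For the features $\phi(x)=(l^{-a/2}\cos2\pi lx,\ l^{-a/2}\sin2\pi lx)_{l\ge1}$ on $[0,1)$,*

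$$\mathcal R_2(m,n)\asymp N^{-\Gamma(a)},\qquad \mathcal R_2(m,0)\gtrsim N^{-\gamma/2},\qquad \mathcal R_2(0,n)\gtrsim N^{-a/4},$$

*with constants depending only on $a$.*

*(ii) Fix $d\ge2$, and let $W$ consist of all distinct halfspace indicators on $\{1,\dots,D\}^d$, where $D^d\ge\sqrt N$. The same three relations hold for $\mathcal R_\infty$ with $a=1+1/d$, up to powers of $\log D$.*

The proof is in Appendix D. The hybrid exponent is strictly larger than both single-sample exponents, because

$$\Gamma(a)-\frac\gamma2=\frac{(a-1)(1-\gamma)}2>0,\qquad \Gamma(a)-\frac a4=\Big(\gamma-\frac12\Big)\Big(1-\frac a2\Big)>0 .$$

For example, halfplane queries have error $\widetilde\Theta((mN)^{-1/4})$. At $m=N^{3/4}$ this is $N^{-7/16}$ up to logarithms, while neither sample alone can do better than $N^{-3/8}$.

### 5.4 Central privacy

In the model of Avent et al. (2017), the $m$ records are held by a curator. Everything the curator releases must be $(\varepsilon_c,\delta)$-differentially private. Local privacy is required as before, for every value of the curator's records and coins. Let $\mathcal R^{\rm cur}_\infty$ denote the resulting minimax error.

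**Theorem 4 (Private curator).** *For $0<\varepsilon_c\le1$ and $0<\delta<1$,*

$$\frac{\Omega(m,N)}{160}\le\mathcal R^{\rm cur}_\infty(m,n)\le\frac\Lambda{\varepsilon_c}\,\Omega(m,N),$$

*where $\Lambda$ is polylogarithmic in $k$, $|\mathcal X|$, $m$, $1/\varepsilon_c$ and $1/\delta$.*

Alternatively, the $m$ records may be public while a curator holds the other $n$.

**Corollary 2 (Central privacy with public data).** *Suppose the output must satisfy $\rho$-zero-concentrated differential privacy (Bun and Steinke, 2016) with respect to the $n\ge1$ private records. Redefine $N:=\rho n^2$, and let $m\ge\sqrt N$ and $s:=\lceil N/m\rceil$. Up to universal constants, the minimax Euclidean error equals*

$$\frac{F_s}{\sqrt{N+m}}+\frac{F_1}{\sqrt{n+m}}.$$

Both results are proved in Appendix E.

## 6 CONCLUSIONS

We have determined, within a factor $O(\log k)$, the minimax worst-case error of every workload given public and locally private samples. Once $m\ge\varepsilon\sqrt n$, the error is controlled by submatrices with $\lceil\varepsilon^2n/m\rceil$ columns. In Euclidean norm, a single ridge step from the public mean is then optimal up to constants. For halfspaces and power-law kernels, the two samples together achieve a better exponent than either does alone.

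**Future directions.** Three cases remain unresolved here. Our Euclidean upper bound does not cover $m<\varepsilon\sqrt n$. Theorem 4 leaves a gap of $1/\varepsilon_c$, so it is not tight for a curator with a very small budget. Finally, we treat only $\varepsilon\le1$. It would also be useful to know whether the $O(\log k)$ rounds in Theorem 1 are necessary when the public sample is small.

# Appendix

## A PROOF OF THEOREM 1

We first give a one-bit randomizer and an information inequality. We then prove the two bounds.

### A.1 Technical lemmas

**Lemma 2 (One-bit randomizer).** *Let $\psi$ take values in the unit ball of $\mathbb R^d$. From one $\varepsilon$-locally private bit of each of $n'\ge1$ users, the server can compute $z$ with $\mathbb Ez=p(\psi)$ and $\operatorname{Cov}(z)\preceq8(\varepsilon^2n')^{-1}I$.*

*Proof.* The server draws an independent $g\sim\mathcal N(0,I_d)$ for each user. A user holding $x$ returns a sign $\xi$ with mean

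$$\tanh(\varepsilon/2)\,\|\psi(x)\|\operatorname{sign}\langle g,\psi(x)\rangle .$$

Each sign has probability between $(1-\tanh(\varepsilon/2))/2$ and $(1+\tanh(\varepsilon/2))/2$. The ratio of these two numbers is $e^\varepsilon$, which proves privacy.

Given $x$, the vector $\sqrt{\pi/2}\,\coth(\varepsilon/2)\,\xi g$ has mean $\psi(x)$. Its second moment matrix is $(\pi/2)\coth^2(\varepsilon/2)I\preceq8\varepsilon^{-2}I$. Let $z$ be the average of these vectors. ∎

Write $H^2(p,q):=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. Let $\mathbb P_p$ be the joint law of the public records, the server's coins and the transcript when all records are drawn from $p$.

**Lemma 3 (Information inequality).** *Fix an $\varepsilon$-locally private protocol and a distribution $p$ on a finite domain. There is a Hilbert-space-valued map $\chi$ with $\|\chi(x)\|\le1$ such that, for every distribution $q$,*

$$\operatorname{TV}(\mathbb P_p,\mathbb P_q)\le\sqrt m\,H(p,q)+\sqrt{2N}\,\|(q-p)(\chi)\| .$$

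*Proof.* Let $\mathbb P'$ be the law obtained with public records from $p$ and private records from $q$. By data processing,

$$\operatorname{TV}(\mathbb P',\mathbb P_q)\le\operatorname{TV}(p^{\otimes m},q^{\otimes m})\le\sqrt m\,H(p,q).$$

It remains to compare $\mathbb P_p$ with $\mathbb P'$. We may assume $n\ge1$.

Fix the public records and the server's coins. Each message depends only on the past and on its sender's record and coins. Hence the probability of a transcript, given the private records, is proportional to a product $\prod_if_i(x_i)$. For every possible transcript, privacy gives $f_i>0$ and $f_i(x)\le e^\varepsilon f_i(x')$. Normalize so that $p(f_i)=1$. Then $f_i\ge e^{-1}$ and $|f_i-1|\le2\varepsilon$.

Put $u_i:=q(f_i)-1=(q-p)(f_i-1)$. Then $d\mathbb P'/d\mathbb P_p=\prod_i(1+u_i)$. Moreover, $1+u_i$ is the likelihood ratio obtained when only user $i$ is drawn from $q$, so $\mathbb E_pu_i=0$. Since $u-\log(1+u)\le u^2$ for $u\ge e^{-1}-1$,

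$$\operatorname{KL}(\mathbb P_p\|\mathbb P')=\sum_i\mathbb E_p[u_i-\log(1+u_i)]\le\sum_i\mathbb E_pu_i^2=4N\|(q-p)(\chi)\|^2,$$

where

$$\chi(x):=\Big(\frac{f_i(x)-1}{2\varepsilon\sqrt n}\Big)_{i\le n}\in L^2(\mathbb P_p;\mathbb R^n).$$

This map has norm at most one and does not depend on $q$. Pinsker's inequality completes the proof. ∎

### A.2 Upper bound

We describe the protocol through two estimation procedures, with parameters $\mu,\nu\ge0$.

- **(Head)** Given $\psi$ with values in a unit ball, return $z$ such that $\nu\,\mathbb E\langle r,z-p(\psi)\rangle^2\le8\|r\|^2$ for every $r$.
- **(Tail)** Given at most $4k$ functions $b:\mathcal X\to[-1,1]$, return numbers $e(b)$. For each $b$ separately, with probability at least $0.99$,
$$\mu\,|e(b)-p(b)|\le\tfrac12\mu\,p(b^2)+50 .$$

**Proposition 1.** *Suppose that both procedures are available in each of $T$ rounds, with their guarantees holding conditionally on the earlier rounds. Suppose also that every $\pi$ with full support has a $(\mu,\nu)$-certificate of cost $\alpha>0$. Then all queries can be answered with error at most $6\cdot10^4\alpha$, with probability at least $9/10$.*

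*Proof.* Set $K:=100$.

**Step 1: Confidence bounds in one round.** Given $\pi$, take a certificate and put $b_j:=B_j/(K\alpha\mu)$. If $\mu=0$, then $B_j=0$ and we put $b_j:=0$. Call $j$ *regular* if $\|r_j\|\le K\alpha\sqrt\nu$ and $\|b_j\|_\infty\le1$. By Markov's inequality, the other indices have mass at most $K^{-2}+K^{-1}$ under $\mathbb E_\pi$.

Run (Head) on $\psi$. Run (Tail) on $b_j$ and $b_j^2$ for all regular $j$. Define

$$U_j:=c_j+\langle r_j,z\rangle+K\alpha\big(\mu e(b_j)+\mu e(b_j^2)+130\big)$$

for regular $j$, and $U_j:=+\infty$ otherwise.

Fix a regular $j$. By Chebyshev's inequality, (Tail), and $b_j^4\le b_j^2$, the following hold together with probability at least $0.97$:

$$|\langle r_j,z-p(\psi)\rangle|\le30K\alpha,\qquad \mu\max\big\{|e(b_j)-p(b_j)|,\ |e(b_j^2)-p(b_j^2)|\big\}\le\tfrac12\mu p(b_j^2)+50 .$$

The certificate gives

$$U_j-p(W_j)-p(S_j)=\langle r_j,z-p(\psi)\rangle+K\alpha\big(\mu[e(b_j)-p(b_j)]+\mu e(b_j^2)+130\big).$$

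On the event above, the right side lies between $0$ and $K\alpha(260+2\mu p(b_j^2))$. Since $S_j\ge0$, we obtain

$$0\le U_j-p(W_j)\le260K\alpha+D_j,\qquad D_j:=p(S_j)+2K\alpha\mu\,p(b_j^2).\tag{4}$$

**Step 2: Most intervals are short.** Say that the round *misses* $v$ if $p(W_v)\notin[-U_{v,-},U_{v,+}]$. By (4), this has probability at most $0.06$ for each $v$.

Say that the round is *long* for $v$ if $U_{v,+}+U_{v,-}>600K\alpha$. The certificate gives $\mathbb E_\pi D_j\le\alpha+2\alpha/K\le2\alpha$. Hence the indices with $D_j>40K\alpha$ have mass at most $1/(20K)$. A long round requires $U_j>p(W_j)+300K\alpha$ for one of the two signs. Therefore

$$\sum_v\pi_v\,\mathbb P(\text{long for }v)\le2\Big(\frac1{K^2}+\frac1K+0.03+\frac1{20K}\Big)\le0.1 .\tag{5}$$

**Step 3: Reweighting.** In each round, take $\pi_v$ proportional to $2^{\ell_v}$, where $\ell_v$ counts the earlier rounds that were long for $v$. By (5), each round multiplies $\sum_v2^{\ell_v}$ by at most $1.1$ in conditional expectation. By Markov's inequality, the probability that some query has at least $T/4$ long rounds is at most

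$$k\,1.1^T2^{-T/4}\le ke^{-T/13}\le1/20 .$$

For each $v$, the expectation of $2$ raised to the number of misses is also at most $1.1^T$. So the same bound applies to the probability that some query is missed at least $T/4$ times.

Outside these two events, every $v$ satisfies $U_{v,+}\in[p(W_v),\,p(W_v)+600K\alpha]$ in more than half of the rounds. We output the median of $U_{v,+}$ over the rounds, or $0$ if this median is infinite. ∎

*Proof of the upper bound in Theorem 1.* Take $\mu=m/(2T)$ and $\nu=N/(2T)$. Give each round $\lfloor m/T\rfloor$ fresh public records and $\lfloor n/T\rfloor$ fresh users.

If $n\ge T$, then $\varepsilon^2\lfloor n/T\rfloor\ge\nu$, and Lemma 2 provides (Head). Otherwise $\nu<1$, and $z=0$ suffices.

If $M:=\lfloor m/T\rfloor\ge1$, then $M\ge\mu$. Let $e(b)$ be the empirical mean over the block. By Chebyshev's inequality, with probability at least $0.99$,

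$$|e(b)-p(b)|\le10\sqrt{p(b^2)/M}\le p(b^2)/2+50/M,$$

which gives (Tail). If $M=0$, then $\mu<1$, and $e(b)=0$ suffices.

Now apply Proposition 1 with any $\alpha>\Omega(\mu,\nu)$, and then use (2). ∎

### A.3 Lower bound

Let $0<\alpha<\Omega(m,N)$, and choose $\pi$ with no certificate of cost $\alpha$.

**Step 1: Separation.** Consider the following compact convex sets of matrices indexed by $(j,x)$:

$$\mathcal A=\{A:\gamma_2(A)\le\sqrt N\},\qquad \mathcal S=\{S\ge0:\max_x\mathbb E_\pi S_j(x)\le1\},$$

$$\mathcal B=\{B:\max_{j,x}|B_j(x)|\le m,\ \ \max_x\mathbb E_\pi B_j(x)^2\le m\}.$$

Let $\mathcal L$ be the subspace of matrices with constant rows. The set $\mathcal L+\alpha(\mathcal A+\mathcal B-\mathcal S)$ is closed and convex. It does not contain $(W_j)_j$, since membership would give a certificate.

Separate the two strictly, using the pairing $\langle g,A\rangle=\mathbb E_\pi g_j(A_j)$. We obtain signed measures $g_j$, not all zero, such that

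$$\mathbb E_\pi g_j(W_j)>\alpha\big(h_{\mathcal A}(g)+h_{\mathcal B}(g)+h_{\mathcal S}(-g)\big),$$

where $h$ denotes the support function. The functional must vanish on $\mathcal L$, so each $g_j$ has total mass zero.

We now evaluate the three support functions. First, for every map $\chi$ into the unit ball of a Hilbert space,

$$h_{\mathcal A}(g)\ge\sqrt N\,\mathbb E_\pi\|g_j(\chi)\| .$$

Second, maximizing separately in each column gives

$$h_{\mathcal S}(-g)=\sum_xp_1(x),\qquad p_1(x):=\max_j\max\{-g_j(x),0\}.$$

Third, the dual of the maximum of two norms is the infimal convolution of their duals. Hence there is a splitting $g=g'+g''$ with

$$h_{\mathcal B}(g)=m\,\mathbb E_\pi\|g_j'\|_1+\sum_xp_2(x),\qquad p_2(x):=\big(m\,\mathbb E_\pi g_j''(x)^2\big)^{1/2}.$$

If $m=0$, take $g'=g$ and $g''=0$.

Some $g_j$ is nonzero and has mass zero, so $h_{\mathcal S}(-g)>0$. Rescale $g$ so that the three support functions sum to one. Then $\mathbb E_\pi g_j(W_j)>\alpha$.

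**Step 2: A base distribution.** The total mass of $p_1+p_2$ is at most one, so there is a distribution $p\ge p_1+p_2$. For every $j$ and $t\in[0,1]$, the measure $p+tg_j$ is a distribution. Also, $g_j''$ vanishes wherever $p$ does. With the convention $0/0=0$,

$$\mathbb E_\pi\,m\sum_x\frac{g_j''(x)^2}{p(x)}=\sum_x\frac{p_2(x)^2}{p(x)}\le1 .$$

**Step 3: An indistinguishable alternative.** Fix a protocol, and let $\chi$ be the map given by Lemma 3 at $p$. Define

$$\kappa_j:=1+m\|g_j'\|_1+\Big(m\sum_x\frac{g_j''(x)^2}{p(x)}\Big)^{1/2}+\sqrt N\|g_j(\chi)\| .$$

By Steps 1 and 2, $\mathbb E_\pi\kappa_j\le4$. Hence some $j$ satisfies $g_j(W_j)>\alpha\kappa_j/4$. For this $j$, set $t:=1/(20\kappa_j)$ and $q:=p+tg_j$. Then

$$q(W_j)-p(W_j)>\alpha/80 .$$

At each point we have $(\sqrt q-\sqrt p)^2\le|q-p|$, and also $(\sqrt q-\sqrt p)^2\le(q-p)^2/p$ if $p>0$. Use the first bound where $|g_j'|\ge|g_j''|$ and the second elsewhere. This gives

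$$mH^2(p,q)\le2tm\|g_j'\|_1+4t^2m\sum_x\frac{g_j''(x)^2}{p(x)}\le0.11 .$$

By Lemma 3,

$$\operatorname{TV}(\mathbb P_p,\mathbb P_q)\le\sqrt{0.11}+\sqrt2/20<0.5 .$$

If the protocol had error at most $\alpha/160$ with probability $0.9$ under both $p$ and $q$, this distance would be at least $0.8$. Therefore $\mathcal R_\infty(m,n)\ge\alpha/160$. Letting $\alpha\uparrow\Omega(m,N)$ proves the bound. ∎

## B PROOF OF THEOREM 2

Fix points $x_1,\dots,x_s$ and a probability vector $w\in\mathbb R^s$. Put

$$\Phi:=[\phi(x_1),\dots,\phi(x_s)],\qquad \eta:=\frac1{30\max\{\sqrt N,\sqrt{sm},s\}} .$$

We will show that

$$\mathcal R_2(m,n)\ge\frac\eta4\,\big\|\Phi\operatorname{diag}(w)^{1/2}\big\|_* .\tag{6}$$

Taking $w$ uniform gives the first claim. For the second, apply (6) to $\phi(x)=(\sqrt{\pi_v}\,W_v(x))_v$. The $\pi$-weighted Euclidean error is at most the maximum error, so maximizing over the points, $\pi$ and $w$ and using (1) gives the claim.

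For $\theta\in\{0,1\}^s$, define

$$p_\theta:=\sum_{i=1}^s\Big(\frac1{4s}+\eta\theta_i\Big)\delta_{x_i}+\Big(\frac34-\eta\sum_i\theta_i\Big)\delta_{x_0}.$$

The coefficient of $\delta_{x_0}$ is at least $1/2$. If $\theta$ and $\theta'$ differ only in coordinate $i$, then $p_{\theta'}-p_\theta=\pm\eta(\delta_{x_i}-\delta_{x_0})$. Hence $H^2(p_\theta,p_{\theta'})\le\eta^2(4s+2)\le6s\eta^2$. Lemma 3, applied on $\{x_0,\dots,x_s\}$, gives

$$\operatorname{TV}(\mathbb P_{p_\theta},\mathbb P_{p_{\theta'}})\le\eta\sqrt{6sm}+2\eta\sqrt{2N}\le0.2 .\tag{7}$$

Let $Q$ be the partial isometry in the polar decomposition of $\Phi\operatorname{diag}(w)^{1/2}$, and put $d_i:=(Q^\top\Phi)_{ii}$. By Cauchy–Schwarz,

$$\|\Phi\operatorname{diag}(w)^{1/2}\|_*=\sum_i\sqrt{w_i}\,d_i\le\|d\|_2 .$$

Draw $\theta$ uniformly, and let $E_i$ be the event

$$\big|[Q^\top(\hat y-p_\theta(\phi))]_i\big|\ge\eta|d_i|/2 .$$

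Flipping $\theta_i$ moves $[Q^\top p_\theta(\phi)]_i$ by $\eta|d_i|$. Thus no output avoids $E_i$ for both values of $\theta_i$, and (7) gives $\mathbb P(E_i)\ge(1-0.2)/2=0.4$.

The variable $Z:=\sum_id_i^2\mathbf 1_{E_i}$ is at most $\|d\|_2^2$ and has mean at least $0.4\|d\|_2^2$. Hence $Z\ge\|d\|_2^2/4$ with probability at least $0.2$. On this event, since $Q$ is a contraction,

$$\|\hat y-p_\theta(\phi)\|\ge\frac\eta2\sqrt Z\ge\frac\eta4\|d\|_2 .$$

Some fixed $\theta$ gives this event probability at least $0.2$, which proves (6). ∎

## C PROOF OF THEOREM 3

*Proof of Lemma 1.* Start from a matrix $\Phi$ with no columns. As long as appending some $\phi(x)$ increases $\|\Phi\|_*$ by more than $\tau$, append it. After $s$ such steps we would have $\|\Phi\|_*>s\tau=\sqrt sF_s$, which is impossible. So the process stops with fewer than $s$ columns. Put $\Sigma:=(\Phi\Phi^\top)^{1/2}$. Its rank is less than $s$, and $\operatorname{Tr}\Sigma=\|\Phi\|_*\le\sqrt sF_s=s\tau$.

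Fix $x$, and write $u=\phi(x)$. Set $\Sigma':=(\Sigma^2+uu^\top)^{1/2}$ and $\Delta:=\Sigma'-\Sigma$. The square root is operator monotone, so $\Delta\succeq0$. The stopping rule gives $\operatorname{Tr}\Delta\le\tau$. Consequently $\Sigma'\preceq\Sigma+\tau I$.

Work on the range of $\Sigma'$, which is finite-dimensional and contains both $u$ and the range of $\Sigma$. Since $uu^\top=\Sigma'\Delta+\Delta\Sigma'-\Delta^2$,

$$\langle u,(\Sigma+\tau I)^{-1}u\rangle\le\langle u,\Sigma'^{-1}u\rangle=2\operatorname{Tr}\Delta-\operatorname{Tr}(\Sigma'^{-1}\Delta^2)\le2\tau .\qquad∎$$

Define

$$L:=\sqrt{2\tau}\,\Sigma(\Sigma+\tau I)^{-1/2},\qquad \beta(x):=\tau(\Sigma+\tau I)^{-1}\phi(x).$$

By Lemma 1 and $\tau(\Sigma+\tau I)^{-1}\preceq I$,

$$\phi=L\psi+\beta,\qquad \|L\|_F^2\le2\tau\operatorname{Tr}\Sigma\le2F_s^2,\qquad \|\beta(x)\|^2\le2\tau^2=2F_s^2/s .\tag{8}$$

Now take $s=\lceil N/m\rceil$ with $m\ge\sqrt N$. Then

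$$s\le m,\qquad \max\{N,m\}\le sm\le N+m .$$

Theorem 2 therefore gives both lower bounds. For the upper bounds we use one more observation. If $s=1$, then $\Sigma=0$ and $L=0$. If $s\ge2$, then $N\ge(N+m)/2$.

*Upper bound in (i).* The estimator (3) equals $Lz+\hat p(\beta)$. By (8) it is unbiased, and its two terms are independent. Thus

$$\mathbb E\|\hat y-p(\phi)\|^2\le\frac{8\|L\|_F^2}N+\frac{2F_s^2}{sm}\le\frac{36F_s^2}{N+m}.$$

Markov's inequality gives the claim, since $\sqrt{360}<19$.

*Upper bound in (ii).* Assume $W\ne0$. Given $\pi$ with full support, let $\phi(x)=(\sqrt{\pi_v}\,W_v(x))_v$. Repeating columns does not change $\gamma_2$, so (1) gives $F_s\le G_s$.

Divide coordinate $v$ of (8) by $\sqrt{\pi_v}$. This yields $W_v=\langle r_v,\psi\rangle+B_v$, with

$$\mathbb E_\pi\|r_v\|^2=\|L\|_F^2\le2G_s^2,\qquad \max_x\mathbb E_\pi B_v(x)^2\le2G_s^2/s .$$

All entries of $W$ are at most $G_s$ in absolute value. Hence $\|B_v\|_\infty\le G_s+\|r_v\|$, and $\mathbb E_\pi\|B_v\|_\infty\le3G_s$.

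Set $r_{v,\sigma}=\sigma r_v$, $B_{v,\sigma}=\sigma B_v$, $c_j=0$ and $S_j=0$. For $\mu=m/(2T)$ and $\nu=N/(2T)$, this is a $(\mu,\nu)$-certificate of cost

$$\alpha=G_s\Big(\sqrt{\frac{8T}{N+m}}+\frac{6T}m\Big).$$

Proposition 1, with the procedures of Appendix A.2, gives the stated error.

It remains to check that the users can answer simultaneously. Since $r_{v,-}=-r_{v,+}$, the length $U_{v,+}+U_{v,-}$ does not depend on $z$. The weights and the maps $\psi$ of all $T$ rounds are therefore functions of the public records alone. The server computes them first and then contacts all users at once. ∎

## D PROOF OF COROLLARY 1

We show that $F_s$ in (i), and $G_s$ in (ii), have order $s^{1-a/2}$. The three relations then follow from Theorem 3, from Theorem 2 with $n=0$ and $s=1$, and from Theorem 2 with $m=0$ and $s=\lfloor\sqrt N\rfloor$.

Centering at $x_0$ subtracts a rank-one matrix, which changes $F_s$ and $G_s$ by $O(1)$. After centering, both are bounded below by a positive constant. It thus suffices to estimate the uncentered quantities for large $s$.

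*(i)* Consider any $s$ points. The rows with frequency $l\le s$ contribute at most the sum of their Euclidean norms to the nuclear norm. This sum is at most $2\sqrt s\sum_{l\le s}l^{-a/2}$. The other rows form a matrix of rank at most $s$ and squared Frobenius norm $s\sum_{l>s}l^{-a}$. Both contributions are $O(s^{3/2-a/2})$.

For the lower bound, take $x_i=(i-1)/s$. The rows with $1\le l<s/2$ are orthogonal and have norms $l^{-a/2}\sqrt{s/2}$. The nuclear norm is therefore at least of order $s^{3/2-a/2}$. Hence $F_s\asymp s^{1-a/2}$.

*(ii)* We use three published results.

- Every set of $s$ points in $\mathbb R^d$ has halfspace discrepancy $O(s^{1/2-1/(2d)})$ (Matoušek, 1995).
- A cubic grid with $s$ points has halfspace discrepancy at least of this order (Alexander, 1990).
- Every matrix $A$ with $k$ rows satisfies $\operatorname{herdisc}(A)\le C\sqrt{\log2k}\,\gamma_2(A)$ and $\gamma_2(A)\le C\log(2k)\operatorname{herdisc}(A)$, where $\operatorname{herdisc}$ is hereditary discrepancy (Matoušek et al., 2020).

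Here $\log k=O(d^2\log D)$. For $s\le D^d$, the domain contains a cubic grid of side $\lfloor s^{1/d}\rfloor$. Therefore $G_s$ has order $s^{1/2-1/(2d)}=s^{1-a/2}$, up to powers of $\log D$. ∎

## E PROOFS OF THEOREM 4 AND COROLLARY 2

We use the following result, stated for empirical means.

**Lemma 4 (Ghazi et al., 2025, Theorem 3.1).** *Let $\mathcal F$ be a finite family of $\{0,1\}$-valued functions on a finite set $\mathcal X$. Let $\varepsilon'\in(0,1]$, $\delta',\omega\in(0,1)$ and $\zeta\in(0,1/2)$. There is an $(\varepsilon',\delta')$-differentially private mechanism that, given $M$ records with empirical distribution $\hat p$, returns estimates $\hat e(f)$ such that, with probability at least $1-\omega$,*

$$|\hat e(f)-\hat p(f)|\le\zeta\,\hat p(f)+\frac{\Lambda_0}{\zeta\varepsilon'M}\qquad\text{for all }f\in\mathcal F .$$

*Here $\Lambda_0$ is polylogarithmic in $M$, $|\mathcal X|$, $|\mathcal F|$, $1/\zeta$, $1/\varepsilon'$, $1/\delta'$ and $1/\omega$.*

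*Proof of Theorem 4.* A server that sees the $m$ records can simulate the curator, so the lower bound follows from Theorem 1.

For the upper bound, we may assume $m\ge1$. We implement (Tail) privately on a fresh block of $M=\lfloor m/T\rfloor$ records, and write $\hat p$ for the empirical distribution of that block. Suppose first that $M\ge1$, and let $J:=\lceil\log_22m\rceil$.

Expand each requested function in binary:

$$b=\sum_{l=1}^J2^{-l}(f_l^+-f_l^-)+b_{\rm rem},\qquad |b_{\rm rem}|\le2^{-J}.$$

Here $f_l^+$ and $f_l^-$ are the digits of the positive and negative parts of $b$. Pointwise, $\sum_l4^{-l}(f_l^++f_l^-)\le b^2$.

For each $l$, apply Lemma 4 to the at most $8k$ functions $f_l^\pm$, with

$$\zeta=2^{-l-2},\qquad \varepsilon'=\varepsilon_c/J,\qquad \delta'=\delta/J,\qquad \omega=1/(200J).$$

These $J$ calls are jointly $(\varepsilon_c,\delta)$-private. Each record lies in at most one block, so the whole protocol has the same guarantee. Let $\Lambda_0\ge1$ be a common bound for all the calls.

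Put $e(b):=\sum_l2^{-l}(\hat e(f_l^+)-\hat e(f_l^-))$. With probability at least $0.995$,

$$|e(b)-\hat p(b)|\le\frac{\hat p(b^2)}4+\frac{8\Lambda_0J^2}{\varepsilon_cM}+\frac1M .$$

By Chebyshev's inequality, with probability at least $0.995$, both $|\hat p(b)-p(b)|$ and $|\hat p(b^2)-p(b^2)|$ are at most

$$20\sqrt{p(b^2)/M}\le p(b^2)/5+500/M .$$

Combining these bounds, with probability at least $0.99$,

$$|e(b)-p(b)|\le\frac{p(b^2)}2+\frac{634\,\Lambda_0J^2}{\varepsilon_cM}.$$

Since $M\ge m/(2T)$, this proves (Tail) with $\mu=\varepsilon_cm/(26T\Lambda_0J^2)$. If $M=0$, then $\mu<1$ and $e(b)=0$ suffices.

Take $\nu=N/(2T)$ as before. By Proposition 1, (2) and the monotonicity of $\Omega$, the error is at most $CT\Lambda_0J^2\varepsilon_c^{-1}\,\Omega(m,N)$. ∎

*Proof of Corollary 2.* We begin with the upper bound. If $n<m$, the public mean has mean squared error at most $2F_1^2/(n+m)$.

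If $n\ge m$, use (3), with $z$ equal to the private empirical mean of $\psi$ plus $\mathcal N(0,(2/N)I)$ noise. The sensitivity is $2/n$, so this is $\rho$-zero-concentrated private. We have $\|L\psi(x)\|\le\|\phi(x)\|\le F_1$. By (8), the mean squared error is at most

$$\frac{2\|L\|_F^2}N+\frac{F_1^2}n+\frac{2F_s^2}{sm}\le\frac{12F_s^2}{N+m}+\frac{2F_1^2}{n+m}.$$

Markov's inequality gives the upper bound in both cases.

For the lower bound, fix the public records. The outputs on neighboring private datasets have KL divergence at most $\rho$, and hence total variation distance at most $\sqrt{\rho/2}$. For adjacent $\theta,\theta'$ in Appendix B, the private datasets can be coupled so that they differ in at most $n\eta$ records on average. The private contribution to (7) is therefore at most

$$n\eta\sqrt{\rho/2}=\eta\sqrt{N/2}.$$

So (7) still holds, and Appendix B gives the lower bound $F_s/(120\sqrt{N+m})$. Finally, apply Theorem 2 with all $n+m$ records public and $s=1$. This gives the lower bound $F_1/(120\sqrt{n+m})$. ∎
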